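\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\Ordo}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\XE}{\mathbf{XE}}
\newcommand{\FPE}{\mathbf{FPE}}
\newcommand{\inc}{\parallel}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\problemDef}[3]{\begin{center}\fbox{\parbox{0.95\linewidth}{%
\textsc{#1}\\ \textbf{Instance:} #2\\ \textbf{Question:} #3}}\end{center}}

\title{Effective Width and Counting in Partially Ordered Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \textsc{partially ordered time} problem on $n$ variables can be decided in $2^{\Ordo(n \log n)}$ time. Eriksson and Lagerkvist introduced the \emph{effective width} of a partial order and claimed that solutions of effective width $k$ can be found, and counted, in $16^{kn}$ time. We ask whether bounding the effective width, or counting, can instead make the problem harder. We first observe that every finite partial order has effective width two by the stated definition. The parameter becomes non-trivial once we add a uniformity condition that the proposed algorithm assumes. We prove that (1) the decision problem for uniform effective width $k$ is polynomial for $k=1$ and solvable in $2^{\Ordo(n\log n)}$ time for $k=2$, while for each fixed $k \geq 3$ it is solvable in $2^{\Ordo(n^{2-\varepsilon})}$ time for some $\varepsilon>0$ if and only if the satisfiability hypothesis (SH) of Stearns and Hunt is false, and (2) under SH, the solutions of the unrestricted problem cannot be counted in $2^{\Ordo(n^{2-\varepsilon})}$ time for any $\varepsilon>0$, even if they all have height at most three. Both lower bounds nearly match exhaustive search, and neither relies on the exponential-time hypothesis.
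\end{abstract}

\maketitle

\section{Introduction}

In \emph{qualitative temporal reasoning} one is told how some events may relate to each other and asks whether this information is consistent. If there is no global clock, as in a distributed system, then two events may be incomparable. The resulting problem, \textsc{partially ordered time} (POT), is NP-hard~\cite{BJ03}. Although there are $2^{\Theta(n^2)}$ partial orders on $n$ points, it suffices to search through total orders, and the best published algorithm that we know of runs in $(0.26n)^n \cdot n^{\Ordo(1)}$ time~\cite{EL23}. Lower bounds for problems of this kind exclude $2^{o(n)}$ time under the \emph{exponential-time hypothesis} (ETH)~\cite{JLO21}, and much effort has gone into reaching single-exponential time, $2^{\Ordo(n)}$, in special cases; see e.g.~\cite{LGE26}.

Eriksson \& Lagerkvist~\cite{EL22} organised this search by means of a second parameter $k$ and the classes $\FPE$ and $\XE$ of problems solvable in $f(k) \cdot 2^{\Ordo(n)}$ and $f(k)^n$ time, respectively. For POT they proposed \emph{effective width}: the order must split recursively along a \emph{waist} of at most $k$ mutually incomparable sets. They state that POT of effective width $k$ is solvable in $16^{kn}$ time, that the same algorithm counts the solutions, and that bounded effective width is likely a stronger condition than bounded dimension.

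However, total orders suffice for POT only because we are content with \emph{some} solution and may therefore take a minimal one. What happens when minimal solutions no longer suffice? Could a bound on the effective width make the problem harder than having no bound at all? And could counting force us back to the full space of $2^{\Theta(n^2)}$ orders?

Since $2^{o(n)}$ time algorithms for 3-SAT have been announced~\cite{Cla26,Ope26}, we do not want our answers to rest on the ETH. We use the older and weaker \emph{satisfiability hypothesis} (SH) of Stearns \& Hunt~\cite{SH90}, recently advocated in~\cite{MIT26}. It states that CNF formulas of length $L$ cannot be decided in $\Ordo(2^{L^{1-\varepsilon}})$ time for any $\varepsilon>0$, and it is consistent with the announced running times.

We begin in Section~\ref{sec:width} with the parameter itself. As defined in~\cite{EL22}, it is at most two for every finite partial order, so the stated running time would simply mean that POT is solvable in $256^n$ time. The algorithm in~\cite{EL22} assumes something that the definition omits, namely that an outside element relates in the same way to all members of a waist set. We add this condition and call the result \emph{uniform effective width}. Neither version bounds the dimension.

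We then prove two main results. First, we classify POT of uniform effective width $k$ for every fixed $k$ (Theorems~\ref{thm:upper} and~\ref{thm:main}).
\begin{enumerate}
\item For $k=1$ it is solvable in polynomial time.
\item For $k=2$ it is solvable in $2^{\Ordo(n\log n)}$ time, and unrestricted POT reduces to it by doubling the number of variables.
\item For $k\geq 3$ it is solvable in $2^{\Ordo(n^2)}$ time, and it is solvable in $2^{\Ordo(n^{2-\varepsilon})}$ time for some $\varepsilon>0$ if and only if SH is false.
\end{enumerate}
Second, we prove that under SH the solutions of an ordinary POT instance cannot be counted in $2^{\Ordo(n^{2-\varepsilon})}$ time, even if all solutions have height at most three (Theorem~\ref{thm:count}). In contrast, deciding whether there is a solution of height at most $k$ is in $\XE$.

Hence, under SH, the counting claim of~\cite{EL22} fails for the definition as stated, and the decision claim fails for the uniform definition. Either claim would solve 3-SAT with $m$ clauses in $2^{m^{1/2+o(1)}}$ time. We do not settle whether unrestricted POT can be decided in single-exponential time, and our results do not concern the algorithm for \textsc{Allen's interval algebra} in~\cite{EL22}.

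Both lower bounds, in Section~\ref{sec:lower}, store a Boolean value in the relation between a \emph{pair} of time points. The closest earlier result that we know of is the $2^{\Omega(n^2)}$ bound of Kowalik \& Soca{\l}a~\cite{KS18} for list edge colouring under the ETH. We use three classical tools: the triangle packing of Ruzsa \& Szemer\'edi~\cite{RS78}, which Dell \& van Melkebeek~\cite{DvM14} applied to compression lower bounds, routing through a Bene\v{s} network~\cite{Ben65}, and interpolation with small weight gadgets in the manner of~\cite{DHMTW14,Hof10}. Open questions are discussed in Section~\ref{sec:discussion}.

\section{Preliminaries}

All partial orders are finite, and all algorithms are deterministic. We write $x \inc y$ if $x$ and $y$ are incomparable. For a set $A$, the expression $x<A$ means that $x<a$ for every $a\in A$, and similarly for the other relations and for pairs of sets. The suborder of $P$ induced by $A$ is $P[A]$, and the \emph{height} of $P$ is the size of its largest chain. A set $A$ is a \emph{module} if each $x\notin A$ satisfies $x<A$, $x>A$ or $x \inc A$.

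\problemDef{Partially Ordered Time (POT)}
{A set $V$ of $n$ variables and a set $C$ of constraints $c(x,y)$, where $c\subseteq\{<,>,\inc,=\}$.}
{Are there a partial order $P=(S,\leq)$ with $|S|\leq n$ and a map $f\colon V\to S$ such that the relation between $f(x)$ and $f(y)$ belongs to $c$ for every $c(x,y)\in C$?}

Constraints on the same pair can be intersected, so we assume that instances have size polynomial in $n$. A solution $(P,f)$ assigns one of the four relations to each pair of variables. We call this assignment a \emph{scenario}, and by counting solutions we mean counting scenarios. Its height is that of $P[f(V)]$.

Following~\cite{EL22}, $\E$ is the class of problems solvable in $2^{\Ordo(n)}$ time, and $\XE$ is the class of problems with a second parameter $k$ that are solvable in $g(k)^n$ time for a computable $g$, in both cases up to a polynomial factor in the input size. If a problem is in $\XE$, then it is in $\E$ for each fixed $k$.

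\begin{definition}[\cite{SH90}]
The \emph{satisfiability hypothesis} (SH) states that there is no $\varepsilon>0$ for which satisfiability of CNF formulas of length $L$ can be decided in $\Ordo(2^{L^{1-\varepsilon}})$ time.
\end{definition}

The following lemma is standard; cf.\ the discussion of SH and related hypotheses in~\cite{MIT26}.

\begin{lemma}\label{lem:sh}
The following statements hold.
\begin{enumerate}
\item If 3-SAT with $m$ clauses is solvable in $2^{\Ordo(m^{1-\delta})}$ time for some $\delta>0$, then SH is false.
\item If SH is false, then 3-SAT with $N$ variables is solvable in $2^{\Ordo(N^{1-\delta})}$ time for some $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), split long clauses to obtain a 3-CNF formula with $\Ordo(L)$ clauses. For (2) we use the sparsification lemma~\cite{IPZ01} with the bounds of~\cite{CIP06}: there are a constant $c$ and an algorithm which, given a 3-CNF formula with $N$ variables and $\eta\in(0,1]$, rewrites the formula in $2^{\eta N}N^{\Ordo(1)}$ time as a disjunction of at most $2^{\eta N}$ 3-CNF formulas with $\Ordo(\eta^{-c}N)$ clauses each. Take $\eta=N^{-\delta}$. The formulas then have length $\Ordo(N^{1+c\delta}\log N)$. If SH fails with the constant $\varepsilon$, it suffices to choose $\delta>0$ such that $(1+c\delta)(1-\varepsilon)<1-\delta$.
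\end{proof}

\section{Effective Width}\label{sec:width}

We first examine the definition from~\cite{EL22}, then its uniform version, and last prove our upper bounds.

\subsection{The Original Definition}

\begin{definition}\label{def:ew}
A \emph{$k$-cut} of $P=(S,\leq)$ is a partition $(S_1,\ldots,S_\ell,S_<,S_>)$ of $S$, where $\ell\leq k$, the \emph{waist sets} $S_1,\dots,S_\ell$ are non-empty, and at least two parts are non-empty, such that
\begin{enumerate}
\item[(C1)] every $x\in S_<$ has $x<S_i$ for some $i$, and every $y\in S_>$ has $S_i<y$ for some $i$,
\item[(C2)] if $x\in S_<$, $y\in S_>$ and $x<y$, then $x<S_i<y$ for some $i$, and
\item[(C3)] $S_i\inc S_j$ for $i\neq j$.
\end{enumerate}
The union of the waist sets is the \emph{waist}. The order $P$ has \emph{effective width} $k$ if $|S|\leq 1$, or if it has a $k$-cut in which every part induces an order of effective width $k$.
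\end{definition}

We have made explicit that waist sets are non-empty. An empty one would satisfy (C1) and (C2) vacuously, and every order would have effective width one. Excluding this case does not help much.

\begin{theorem}\label{thm:trivial}
Every partial order has effective width two.
\end{theorem}

\begin{proof}
Let $|S|\geq 2$ and let $a$ be a maximal element. Put $S_1=\{a\}$, $S_2=\{x \mid x\inc a\}$, $S_<=\{x \mid x<a\}$ and $S_>=\emptyset$, and omit $S_2$ if it is empty. This is a $2$-cut, and we conclude by induction on $|S|$.
\end{proof}

Thus, for $k\geq 2$, POT of effective width $k$ is just POT, both as a decision problem and as a counting problem.

\subsection{Uniform Waists}

In the last proof an element of $S_<$ may lie below an arbitrary portion of $S_2$. The algorithm in~\cite{EL22} starts from the premise that this does not happen, and records a single relation between an element and a waist set. This leads to the following definition.

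\begin{definition}
A $k$-cut of $P$ is \emph{uniform} if every waist set is a module of $P$. \emph{Uniform effective width} is defined as in Definition~\ref{def:ew}, using uniform cuts throughout.
\end{definition}

\problemDef{POT of uniform effective width $k$}
{A POT instance $(V,C)$ with $n=|V|$.}
{Is there a solution $(P,f)$ where $P$ has uniform effective width $k$?}

We need two basic properties.

\begin{lemma}\label{lem:embed}
Every partial order with $s$ elements is an induced suborder of an order with $2s$ elements and uniform effective width two. In particular, orders of uniform effective width two have unbounded dimension.
\end{lemma}

\begin{proof}
List the elements as $q_1,\ldots,q_s$ along a linear extension. Add $c_1,\ldots,c_s$, where $c_t$ lies above $q_j$ and $c_j$ for all $j<t$. The suborder on $\{q_j,c_j \mid j\leq t\}$ has a uniform $2$-cut with the waist sets $\{q_t\}$ and $\{c_t\}$ and with all other elements in $S_<$. The claim follows by induction on $t$.
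\end{proof}

This construction also shows where the argument in~\cite{EL22} breaks down. A subproblem there remembers how its variables relate to two enclosing waists. But $q_t$ can lie above any downward closed subset of $\{q_1,\dots,q_{t-1}\}$. The relations to the forgotten waists are therefore not determined by the remembered ones, although they still restrict the subproblem through transitivity.

\begin{lemma}\label{lem:comp}
If $P=(S,\leq)$ has uniform effective width $k$ and $R\subseteq S$ satisfies $R\inc S\setminus R$, then $P[R]$ has uniform effective width $k$.
\end{lemma}

\begin{proof}
We use induction on $|S|$ and may assume that $|R|\geq 2$. Take a cut witnessing the assumption. If $R$ lies inside one part, apply the induction hypothesis to that part. Otherwise intersect all parts with $R$ and drop the waist sets that become empty. If an element of $R$ lies below or above $S_i$, then $S_i\subseteq R$. Hence (C1) and (C2) are preserved, and we obtain a uniform $k$-cut of $P[R]$. Its parts have uniform effective width $k$ by the induction hypothesis.
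\end{proof}

\subsection{Upper Bounds}

The difference between $k=2$ and $k=3$ comes from (C2). Let $y\in S_>$. If $y$ lies above all waist sets, then (C2) follows from (C1). If it lies above exactly one, then (C2) is a Horn condition. A proper disjunction appears only when $y$ lies above two waist sets and not above a third.

\begin{lemma}\label{lem:encode}
Fix $k\geq 2$. Given a POT instance, one can in $2^{\Ordo(n\log n)}$ time list 3-CNF formulas with $\Ordo(n^2)$ variables each, such that the instance has a solution of uniform effective width $k$ if and only if one of them is satisfiable. For $k=2$ the formulas are Horn.
\end{lemma}

\begin{proof}
We enumerate all choices of the following data.
\begin{enumerate}
\item[(a)] A set $S=\{1,\dots,s\}$ with $s\leq n$ and a map $f\colon V\to S$. We look for an order on $S$ which has the order of the integers as a linear extension.
\item[(b)] A decomposition tree. Its root is $S$, and each node with at least two elements is partitioned into parts $S_1,\dots,S_\ell,S_<,S_>$ with $1\leq \ell\leq k$, where the waist sets are non-empty and at least two parts are non-empty. The non-empty parts are its children.
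\item[(c)] For each $x\in S$, a waist set of the deepest node at which $x$ is placed in $S_<$, and a waist set of the deepest node at which $x$ is placed in $S_>$, if these nodes exist.
\item[(d)] For each node and each element $y$ of the smaller of $S_<$ and $S_>$ (say $S_>$ in a tie), a non-empty set $\tau(y)\subseteq\{1,\dots,\ell\}$.
\end{enumerate}
The tree has fewer than $2n$ nodes. An element is on the smaller side at no more than $\log_2 n$ nodes, since that side has at most half the size of its node. Hence there are $2^{\Ordo(n\log n)}$ choices.

For each choice we introduce a Boolean variable $[x<y]$ whenever $x$ is a smaller integer than $y$, and read $[x<y]$ as false otherwise. The formula expresses the following.
\begin{enumerate}
\item Transitivity, and the constraints in $C$. Each constraint depends on at most one Boolean variable.
\item At each node, (C3) and uniformity. The latter consists of the implications $[x<w]\to[x<w']$ and $[w<x]\to[w'<x]$ for $w,w'\in S_i$ and elements $x$ of the node outside $S_i$.
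\item Each $x$ lies below, respectively above, the waist sets chosen in (c).
\item At each node, with representatives $w_i\in S_i$, and assuming that $S_>$ is the smaller side: for each $y\in S_>$ the unit clauses $[w_i<y]$ for $i\in\tau(y)$ and, unless $\tau(y)=\{1,\dots,\ell\}$, the clauses
\[ [x<y]\to\bigvee_{i\in\tau(y)}[x<w_i] \qquad (x\in S_<). \]
If $S_<$ is the smaller side, we use the dual clauses.
\end{enumerate}

A solution of uniform effective width $k$ satisfies the formula for its own decomposition tree, with (c) chosen according to (C1) and with $\tau(y)$ listing exactly the waist sets comparable to $y$. Conversely, take an order satisfying one of the formulas, and a node of its tree. Let $x\in S_<$ and let $x'\geq x$ be maximal in $S_<$. If $x'$ were placed on the lower side of a deeper node, then (3) would put it below another element of $S_<$. So the present node is the one used for $x'$ in (c), and $x\leq x'<S_i$ for some $i$. With the dual argument this gives (C1). Condition (C2) follows from (4), together with (C1) in the case $\tau(y)=\{1,\dots,\ell\}$.

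The clauses in (1)--(3) are Horn and have at most three literals. The implications in (4) have at most $k-1$ positive literals, so they are Horn for $k=2$. There are at most $n^2$ of them, since two elements are separated at only one node. Splitting them into clauses of length three therefore adds $\Ordo(n^2)$ variables.
\end{proof}

\begin{theorem}\label{thm:upper}
POT of uniform effective width $k$ is solvable in polynomial time for $k=1$, in $2^{\Ordo(n\log n)}$ time for $k=2$, and in $2^{\Ordo(n^2)}$ time for each fixed $k\geq3$. Moreover, POT on $n$ variables reduces in polynomial time to the case $k=2$ on $2n$ variables.
\end{theorem}

\begin{proof}
A $1$-cut satisfies $S_< < S_1 < S_>$, so by induction the orders of uniform effective width one are exactly the chains. The problem is then the point algebra over linear time, which is in P~\cite{VKB90}. The other two bounds follow from Lemma~\ref{lem:encode}, by unit propagation and by exhaustive search, respectively. For the reduction, add $n$ unconstrained variables and apply Lemma~\ref{lem:embed}.
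\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now encode a formula with $m$ clauses using $m^{1/2+o(1)}$ time points. Section~\ref{sec:layout} describes a layout of the formula which is shared by both reductions. We apply it to uniform effective width in Section~\ref{sec:three} and to counting in Section~\ref{sec:count}.

\subsection{Laying Out a Formula}\label{sec:layout}

Every Boolean value will be stored in a \emph{cell}, that is, a pair of labels. Since many cells share a label, the difficulty is to avoid unintended interactions. For the clauses we use the construction of Ruzsa \& Szemer\'edi~\cite{RS78}.

\begin{lemma}\label{lem:rs}
Given $m$, one can compute in $m^{\Ordo(1)}$ time an integer $d\geq 1$ with $2^d=m^{1/2+o(1)}$ and maps $x_1,x_2,x_3\colon\{1,\dots,m\}\to\{0,1\}^d$ such that
\[x_2(j_1)=x_2(j_2),\quad x_3(j_2)=x_3(j_3),\quad x_1(j_3)=x_1(j_1)\]
together imply $j_1=j_2=j_3$. In particular, any two of $x_1(j),x_2(j),x_3(j)$ determine $j$.
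\end{lemma}

\begin{proof}
Behrend's construction~\cite{Beh46} gives, in time polynomial in $M$, a set $A\subseteq\{1,\dots,M\}$ of size $M^{1-o(1)}$ in which $a_1+a_2=2a_3$ implies $a_1=a_2=a_3$. Choose $M=m^{1/2+o(1)}$ with $M|A|\geq m$. Give each $j$ its own pair $(u,a)\in\{1,\dots,M\}\times A$, and let $x_p(j)=u+(p-1)a$, written in binary. Let $(u_i,a_i)$ be the pair of $j_i$. The three equations give $a_1+a_2=2a_3$. So the $a_i$ are equal, and then so are the $u_i$. The last statement follows by letting two of $j_1,j_2,j_3$ coincide.
\end{proof}

Next, we must move values between cells. A \emph{grid} on a set $T$ is a pair $(\rho,\gamma)$ of maps on $T$ such that $t\mapsto(\rho(t),\gamma(t))$ is injective.

\begin{lemma}\label{lem:route}
Let $(\rho,\gamma)$ and $(\rho',\gamma')$ be grids on $T$ whose four maps take values in $\{0,1\}^d$, and let $h\geq 16d$. In time polynomial in $2^d$ and $h$ one can compute maps $\lambda_0,\dots,\lambda_{h+1}$ on $T$, each with at most $2^{d+1}$ values, such that
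\begin{enumerate}
\item $(\lambda_0,\lambda_1)=(\rho,\gamma)$, $(\lambda_h,\lambda_{h+1})=(\rho',\gamma')$, $\lambda_2=\lambda_0$ and $\lambda_{h-1}=\lambda_{h+1}$,
\item $(\lambda_i,\lambda_{i+1})$ is a grid for $0\leq i\leq h$, and
\item one of $\lambda_{i-1}$ and $\lambda_{i+1}$ is a function of the other for $1\leq i\leq h$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the rearrangeability of the Bene\v{s} network~\cite{Ben65}, every permutation of $\{0,1\}^{D}$ is a product of $2D-1$ permutations, each of which leaves all but one fixed coordinate unchanged. The factors can be found in time polynomial in $2^D$. Apply this with $D=2d$ to a permutation that sends $(\rho(t),\gamma(t))$ to $(\rho'(t),\gamma'(t))$ for all $t$. We obtain a sequence of grids with $4d-1$ steps, where each step affects a single bit position of one of the two maps.

If a step replaces the map $\mu$ by $\mu'$, we subdivide it by inserting the map $t\mapsto(\mu(t),\mu'(t))$. This map has at most $2^{d+1}$ values, and both $\mu$ and $\mu'$ are functions of it. We also repeat the first and the last grid, at least once each. For any $J\geq 8d$ this gives grids $(\rho_0,\gamma_0),\dots,(\rho_J,\gamma_J)$ in which each step changes at most one of the two maps. Hence $(\gamma_j,\rho_{j+1})$ is a grid as well, and $\rho_0,\gamma_0,\rho_1,\gamma_1,\dots,\rho_J,\gamma_J$ is the required sequence for $h=2J$. For $h=2J+1$ we use the target $(\gamma',\rho')$ instead and append $\gamma'$.
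\end{proof}

Now fix a formula $\varphi$ with $m$ clauses. We assume that each clause lists exactly three literals, possibly with repetitions, and that every variable occurs. An \emph{occurrence} is a pair $t=(j,p)$ of a clause $j$ and a \emph{position} $p\in\{1,2,3\}$, where positions are read modulo $3$. Its \emph{sign} is $1$ if the literal is positive and $0$ otherwise. With the maps from Lemma~\ref{lem:rs}, let
\[\cell(j,p)=(x_p(j),x_{p+1}(j)),\]
and let $A_p$ be the set of cells of the occurrences in position $p$. Distinct occurrences in the same position have distinct cells, and Lemma~\ref{lem:rs} gives the following property.

\begin{itemize}
\item[(L1)] We have $(a,b)\in A_1$, $(b,c)\in A_2$ and $(c,a)\in A_3$ if and only if these are the three cells of one clause.
\end{itemize}

Let $\sigma$ be a permutation of the occurrences which has one cycle for each variable, consisting of the occurrences of that variable. Group the occurrences $t$ by the tuple $(p,\alpha,p',\alpha')$, where $p,\alpha$ are the position and sign of $t$, and $p',\alpha'$ those of $\sigma(t)$. We call the at most $36$ groups \emph{wires}. For each wire $T$ choose $h$ with
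\[16d\leq h<16d+6,\qquad h\equiv p'-p \pmod 3,\qquad h\equiv\alpha+\alpha'\pmod 2,\]
and apply Lemma~\ref{lem:route} to the grids $t\mapsto\cell(t)$ and $t\mapsto\cell(\sigma(t))$. We suppress the dependence on $T$ in the notation. For $t\in T$ put $\cell_i(t)=(\lambda_i(t),\lambda_{i+1}(t))$, so that $\cell_0(t)=\cell(t)$ and $\cell_h(t)=\cell(\sigma(t))$. Let $B_0=A_p$, $B_h=A_{p'}$, and
\[B_i=\{\cell_i(t)\mid t\in T\}\ \ (0<i<h),\qquad F_i=\{(\lambda_{i-1}(t),\lambda_{i+1}(t))\mid t\in T\}\ \ (1\leq i\leq h).\]

\begin{itemize}
\item[(L2)] For $1\leq i\leq h$, we have $(a,b)\in B_{i-1}$, $(b,c)\in B_i$ and $(a,c)\in F_i$ if and only if $(a,b)=\cell_{i-1}(t)$ and $(b,c)=\cell_i(t)$ for some $t\in T$.
\end{itemize}

The `if' direction is clear. For the converse, let first $1<i<h$. Write $(a,b)=\cell_{i-1}(s)$, $(b,c)=\cell_i(s')$ and $(a,c)=(\lambda_{i-1}(t),\lambda_{i+1}(t))$. By symmetry we may assume that $\lambda_{i-1}$ is a function of $\lambda_{i+1}$. Then $\lambda_{i-1}(s')=\lambda_{i-1}(t)=a$, so $s'$ is the required occurrence. For $i=1$, write $(b,c)=\cell_1(t)$. Since $\lambda_2=\lambda_0$, the condition $(a,c)\in F_1$ gives $a=c=\lambda_0(t)$. The case $i=h$ is symmetric.

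The whole layout involves $\Ordo(d)$ maps with $\Ordo(2^d)$ values each, which is $m^{1/2+o(1)}$ labels in total.

\subsection{Uniform Effective Width Three and Above}\label{sec:three}

We isolate the disjunctions provided by (C2) in an intermediate problem.

\problemDef{Fork Selection}
{Disjoint pairs of vertices $(a_1,b_1),\dots,(a_N,b_N)$, called \emph{levels}; a set of \emph{arcs} and a set of \emph{forbidden pairs}, each going from a lower to a higher level; and a set of \emph{forks} $(u,t)$, where $u$ is a vertex on a level lower than $t$.}
{Can we add, for each fork $(u,t)$, one of the arcs $u\to a_t$ and $u\to b_t$, so that there is no directed path from $v$ to $v'$ for any forbidden pair $(v,v')$?}

\begin{lemma}\label{lem:fork}
3-SAT with $m$ clauses reduces in polynomial time to \textsc{Fork Selection} with $m^{1/2+o(1)}$ levels.
\end{lemma}

\begin{proof}
We create a \emph{block} of new levels for each of $A_1,A_2,A_3$, and for each of the sets $B_1,\dots,B_{h-1}$ of each wire. A block has the same name as its set of cells, and the blocks $B_0$ and $B_h$ are the blocks $A_p$ and $A_{p'}$. For each first coordinate $a$ of one of its cells, a block contains a level with one unused vertex and one vertex called \emph{row} $a$. For each second coordinate $b$ it contains a level $(b^0,b^1)$ of two \emph{columns}. Each cell $(a,b)$ gives a fork from row $a$ to the level $(b^0,b^1)$. A selection thus assigns a \emph{value} $0$ or $1$ to each cell of each block. The value of $\cell(t)$ is meant to be the truth value of the literal at $t$.

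For the clauses, add an arc from each column $b^0$ of $A_1$ to row $b$ of $A_2$, and from each column $c^0$ of $A_2$ to row $c$ of $A_3$. Forbid every pair consisting of a row $a$ of $A_1$ and the column $a^0$ of $A_3$.

For each wire and each $1\leq i\leq h$ we link $B_{i-1}$ and $B_i$. Let $\beta=\alpha$ if $i=1$ and $\beta=1$ otherwise. Let $\beta'=1-\alpha'$ if $i=h$ and $\beta'=0$ otherwise. Below, $b$ ranges over the values of $\lambda_i$ and $(a,c)$ ranges over $F_i$.
\begin{itemize}
\item If $i\leq2$, add the arcs from column $b^\beta$ of $B_{i-1}$ to row $b$ of $B_i$. Forbid the pairs consisting of row $a$ of $B_{i-1}$ and column $c^{\beta'}$ of $B_i$.
\item If $i\geq3$, add the arcs from column $c^{\beta'}$ of $B_i$ to row $a$ of $B_{i-1}$. Forbid the pairs consisting of row $b$ of $B_i$ and column $b^\beta$ of $B_{i-1}$.
\end{itemize}
The arcs between blocks follow the pattern $A_1\to A_2\to A_3$ and, for each wire,
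\[B_0\to B_1\to B_2\leftarrow B_3\leftarrow\cdots\leftarrow B_h.\]
This digraph of blocks is acyclic. We order the levels by a topological order of the blocks, with rows before columns inside each block. There are $m^{1/2+o(1)}$ levels.

In the digraph of blocks, a path that enters the interior of a wire cannot leave it or pass $B_2$. Consequently, the only path between two linked blocks is their link, and the only path from $A_1$ to $A_3$ goes through $A_2$. Inside a block, the only arcs are the selected ones, from rows to columns. By (L1), a forbidden pair for the clauses is therefore joined by a path exactly when the three cells of some clause all have value $0$. By (L2), a forbidden pair of the $i$th link is joined exactly when, for some $t\in T$, the cell $\cell_{i-1}(t)$ has value $\beta$ and $\cell_i(t)$ has value $\beta'$. The links of a wire thus impose exactly the implications
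\[\cell(t)\text{ has value }\alpha\ \Rightarrow\ \cell_1(t)\text{ has value }1\ \Rightarrow\cdots\Rightarrow\ \cell(\sigma(t))\text{ has value }\alpha'\]
for $t\in T$. In other words, if $t$ regards its variable as true, then so does $\sigma(t)$. Since $\sigma$ is cyclic on the occurrences of each variable, a valid selection defines a consistent assignment, and this assignment satisfies $\varphi$. Conversely, a satisfying assignment gives a valid selection if the interior cells of $t$ receive the value of the variable of $t$.
\end{proof}

It remains to force a waist onto each level. We do this with a small order that can be cut in only one way.

\begin{lemma}\label{lem:rigid}
Fix $k\geq3$. \textsc{Fork Selection} with $N$ levels reduces in polynomial time to POT of uniform effective width $k$ with $(3k+2)N$ variables.
\end{lemma}

\begin{proof}
Let $G$ be the order on $Z=\{z_0,\dots,z_k\}$, $W=\{w_1,\dots,w_k\}$ and $Y=\{y_0,\dots,y_k\}$ generated by
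\[\{z_{i-1},z_i\}<w_i<\{y_{i-1},y_i\}\qquad(1\leq i\leq k).\]
We claim that the only module of $G$ with at least two elements is $G$ itself. The comparability graphs on $Y\cup W$ and on $Z\cup W$ are paths with at least four vertices. In such a path, every proper subset with at least two vertices has an outside vertex adjacent to some but not all of it. So a module with two elements in one of the paths contains that path, hence $W$, and hence the other path. The only remaining candidates are the sets $\{y_i,z_j\}$. These are not modules, since some element of $W$ is below $y_i$ and none is below $z_j$.

The variables of our instance form disjoint copies $G_1,\dots,G_N$ of $G$. We identify $a_t$ and $b_t$ with the elements $w_1$ and $w_2$ of $G_t$. Note that these are the only elements of $W$ below $y_1$, and that $w_k$ is neither of them. The constraints are as follows.
\begin{enumerate}
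\item Inside $G_t$ all relations are as in $G$.
\item If $x$ belongs to an earlier copy than $g$, then $x\,\{<,\inc\}\,g$. Moreover, $x<g$ if $g$ is a copy of $w_k$, and $x\inc g$ if $g$ is a copy of some $z_i$.
\item Each arc $u\to v$ gives $u<v$, and each forbidden pair $(v,v')$ gives $v\inc v'$.
\item Each fork $(u,t)$ requires that $u$ is below the element $y_1$ of $G_t$.
\end{enumerate}
No two variables may be equal and $|S|\leq|V|$, so a solution is an order $P$ on the variables themselves. When $t$ is fixed we write $R=G_1\cup\dots\cup G_{t-1}$, and $Z,W,Y$ refer to $G_t$.

Assume first that there is a valid selection. Let $P$ be generated by the given and selected arcs, the generating relations of each $G_t$, and the relations $x<w_k$ from (2). Generating relations never lead to an earlier copy, and none of them ends in a copy of some $z_i$. So (1) and (2) hold, and (4) holds by the selection. A generating relation that ends in $a_t$ or $b_t$ is either an arc or starts in some $z_i$, which is minimal. Hence two vertices of the \textsc{Fork Selection} instance are comparable only if they are joined by a path of arcs, and (3) holds.

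For each $t$, the waist sets $\{w_1\},\dots,\{w_k\}$ with $S_<=R\cup Z$ and $S_>=Y$ form a uniform $k$-cut of $P[R\cup G_t]$. Here (C1) holds since $R<w_k$, and (C2) holds since all generating relations into $Y$ start in $W$. If $R\neq\emptyset$, then $P[R\cup Z]$ has a uniform cut consisting of the two waist sets $R$ and $Z$. The antichains $Y$ and $Z$ can be split repeatedly in the same way. By induction on $t$, the order $P$ has uniform effective width $k$.

Conversely, let $P$ be a solution, and assume that $Q=P[R\cup G_t]$ has uniform effective width $k$. We show that the forks into level $t$ can be served by relations of $P$, and that $P[R]$ has uniform effective width $k$. Take a cut of $Q$ witnessing the assumption.

Each $S_i\cap G_t$ is a module of $G_t$. Suppose that $G_t\subseteq S_i$. Every $x\in R$ is below $w_k$ and incomparable to $z_0$, so uniformity gives $R\subseteq S_i$. Then only one part is non-empty, which is impossible. Hence every waist set contains at most one element of $G_t$, and by (C3) the waist meets $G_t$ in an antichain of size at most $k$.

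The $k+1$ elements of $Y$ are maximal in $Q$. So none of them is in $S_<$, and at least one is in $S_>$. Let $y\in Y\cap S_>$, let $w\in W$ be below $y$, and let $y'$ be the other element of $Y$ above $w$. No element lies strictly between $w$ and $y$, so $w\notin S_<$ by (C2). If $w$ is in the waist, then $y'$ is not, by the antichain property. If $w\in S_>$, then $S_i<w<y'$ for some $i$, and again $y'$ is not in the waist. Thus $y'\in S_>$. By walking along the path on $Y\cup W$ we get $Y\subseteq S_>$ and $W\cap S_<=\emptyset$. The elements of $Z$ are minimal in $Q$ and incomparable to $R$, so the dual argument gives $Z\subseteq S_<$ and $W\cap S_>=\emptyset$.

It follows that there are exactly $k$ waist sets, and after renumbering $w_i\in S_i$. No $x\in R$ belongs to $S_i$, since $z_i<w_i$ while $z_i\inc x$. Hence $S_i=\{w_i\}$. No element of $R$ is above a $w_i$, so $S_<=R\cup Z$.

For a fork $(u,t)$ we now have $u\in S_<$, $y_1\in S_>$ and $u<y_1$. By (C2) we get $u<a_t$ or $u<b_t$, and we select a corresponding arc. Moreover, $P[R\cup Z]$ has uniform effective width $k$, and by Lemma~\ref{lem:comp} so does $P[R]$. If $P$ has uniform effective width $k$, we can therefore carry out this argument for $t=N,N-1,\dots,1$. All given and selected arcs then agree with $P$, so by (3) no forbidden pair is joined by a path.
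\end{proof}

\begin{theorem}\label{thm:main}
Fix $k\geq3$. POT of uniform effective width $k$ is solvable in $2^{\Ordo(n^{2-\varepsilon})}$ time for some $\varepsilon>0$ if and only if SH is false. In particular, POT parameterized by uniform effective width is not in $\XE$ under SH.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:fork} and~\ref{lem:rigid} reduce 3-SAT with $m$ clauses to an instance with $n=m^{1/2+o(1)}$. A $2^{\Ordo(n^{2-\varepsilon})}$ time algorithm, where we may assume $\varepsilon<1$, thus solves 3-SAT in $2^{\Ordo(m^{1-\varepsilon/3})}$ time, and SH is false by Lemma~\ref{lem:sh}(1). Conversely, if SH is false, then by Lemma~\ref{lem:sh}(2) we can decide all the formulas of Lemma~\ref{lem:encode} in $2^{\Ordo(n\log n+n^{2-2\delta})}$ time.
\end{proof}

\subsection{Counting Solutions}\label{sec:count}

We now drop the restriction on the width. Scenarios can be counted in $2^{\Ordo(n^2)}$ time by trying all four relations for each pair. The next lemma shows what can be gained from small height.

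\begin{lemma}\label{lem:height}
One can decide in $k^n\cdot n^{\Ordo(1)}$ time whether a POT instance has a solution of height at most $k$. The scenarios of height at most two can be counted in $2^{\Ordo(n\log n)}$ time.
\end{lemma}

\begin{proof}
A scenario has height at most $k$ if and only if there is a map $g\colon V\to\{1,\dots,k\}$ such that $x<y$ implies $g(x)<g(y)$ and $x=y$ implies $g(x)=g(y)$. Enumerate $g$. Each pair of variables then has only one possible relation besides $\inc$, and we introduce a Boolean variable saying that this relation holds. The constraints become unary and transitivity is Horn.

For the second statement, enumerate the partition of $V$ into classes of equal variables, and the set of non-minimal classes. This fixes all relations except those between a minimal and a non-minimal class, and we check the constraints on the fixed relations. Each non-minimal class now independently chooses a non-empty set of minimal classes below it, where the constraints require some classes and exclude others. The number of ways to do so is an easily computed product.
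\end{proof}

For height three, the decision problem is thus in $\E$. Counting behaves very differently.

\begin{theorem}\label{thm:count}
The number of satisfying assignments of a 3-CNF formula with $m$ clauses can be computed in polynomial time from the numbers of scenarios of polynomially many POT instances with $m^{1/2+o(1)}$ variables. These instances use only the constraints $\{<\}$, $\{\inc\}$ and $\{<,\inc\}$, and all their scenarios have height at most three. Hence, under SH, the scenarios of such instances cannot be counted in $2^{\Ordo(n^{2-\varepsilon})}$ time for any $\varepsilon>0$.
\end{theorem}

\begin{proof}
Let $H$ be a graph which is properly coloured with $1,2,3$ and whose edges are marked \emph{fixed} or \emph{free}. Call a set of free edges \emph{admissible} if its union with the fixed edges contains no triangle. We first express admissible sets as scenarios, then encode $\varphi$ in the admissible sets of a certain size, and last isolate that size.

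\smallskip\noindent\emph{From graphs to POT.}
Take the vertices of $H$ as variables. Vertices of equal colour get the constraint $\{\inc\}$. For the other pairs, listed with the smaller colour first, we use the following constraints.
\begin{center}
\begin{tabular}{l|ccc}
colours & fixed edge & free edge & no edge\\ \hline
$(1,2)$ or $(2,3)$ & $\{<\}$ & $\{<,\inc\}$ & $\{\inc\}$\\
$(1,3)$ & $\{\inc\}$ & $\{<,\inc\}$ & $\{<\}$
\end{tabular}
\end{center}
Regard a free edge as chosen if it receives the relation of a fixed edge of the same colours. Transitivity can fail only through vertices $x,y,z$ of colours $1,2,3$ with $x<y<z$ and $x\inc z$, and this is precisely a triangle. Thus scenarios correspond bijectively to admissible sets, and they have height at most three.

\smallskip\noindent\emph{From formulas to graphs.}
We use the layout from Section~\ref{sec:layout}. For $p=1,2,3$, let the \emph{layer} $X_p$ be a copy of $\{0,1\}^d$ with colour $p$. Each cell $(a,b)\in A_p$ becomes a free edge between $a\in X_p$ and $b\in X_{p+1}$. For each wire put
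\[Y_0=X_p,\quad Y_1=X_{p+1},\quad Y_h=X_{p'},\quad Y_{h+1}=X_{p'+1},\]
and for $2\leq i\leq h-1$ let $Y_i$ be a new layer consisting of the values of $\lambda_i$. Give $Y_i$ the colour $p+i$ modulo $3$. This agrees with the colours of the old layers since $h\equiv p'-p \pmod 3$. For $0<i<h$ the cells in $B_i$ become free edges between $Y_i$ and $Y_{i+1}$. For $1\leq i\leq h$ the pairs in $F_i$ become fixed edges between $Y_{i-1}$ and $Y_{i+1}$. The resulting graph $H$ is properly coloured and has $m^{1/2+o(1)}$ vertices.

A new layer $Y_i$ has edges only to $Y_{i\pm1}$ and $Y_{i\pm2}$. Since $h\geq16$, every triangle therefore lies either in $X_1\cup X_2\cup X_3$ or in three consecutive layers of a wire. By (L1) and (L2), a set of free edges is admissible if and only if it contains neither all three cells of a clause, nor both $\cell_{i-1}(t)$ and $\cell_i(t)$ for any $t$ and $i$.

The conflicts of the second kind arrange the free edges into disjoint cycles, one for each variable of $\varphi$. The segment from $\cell(t)$ to $\cell(\sigma(t))$ has even length exactly when $t$ and $\sigma(t)$ have the same sign. So every cycle has even length. Let $2K$ be the number of free edges, and note that $K=\Ordo(md)$. An admissible set has size at most $K$, with equality if and only if it takes every second edge of every cycle.

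There are two ways to take every second edge of the cycle of a variable. One contains $\cell(t)$ exactly for its positive occurrences $t$, and we read it as setting the variable to false. The other contains $\cell(t)$ exactly for its negative occurrences, and we read it as true. In both cases $\cell(t)$ is chosen if and only if the literal at $t$ is false. Therefore the number of satisfying assignments of $\varphi$ is the coefficient of $\xi^K$ in the polynomial
\[\pi(\xi)=\sum_{J\text{ admissible}}\xi^{|J|},\]
which has degree at most $K$.

\smallskip\noindent\emph{Interpolation.}
For a rooted tree $\mathcal T$, let $\iota$ and $\omega$ be the numbers of independent sets that contain and that omit the root, respectively, and let $r(\mathcal T)=\iota/\omega$. We construct a graph $H_{\mathcal T}$ with exactly $\omega^{2K}\pi(r(\mathcal T))$ admissible sets.

Write each free edge of $H$ as $(x,v)$, where the colour of $v$ is one more than that of $x$ modulo $3$. To each vertex $v$, of colour $\chi$, attach a new copy $\mathcal T_v$ of $\mathcal T$ with root $v$. Its edges are fixed and its colours alternate between $\chi$ and $\chi+1$. For each free edge $(x,v)$ of $H$, add free edges from $x$ to all non-root vertices of $\mathcal T_v$. The colouring remains proper.

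The neighbours of a new vertex in $\mathcal T_v$ are its neighbours in the tree, which are pairwise non-adjacent, and the vertices $x$ for which $(x,v)$ is free, which all have colour $\chi-1$. So the new triangles are exactly those formed by such an $x$ and an edge of $\mathcal T_v$. Avoiding them means that, for each free edge $(x,v)$ of $H$, the vertices of $\mathcal T_v$ joined to $x$ by chosen edges are independent in $\mathcal T_v$. An admissible set $J$ of $H$ thus has $\iota^{|J|}\omega^{2K-|J|}$ admissible extensions, as claimed.

It remains to find $K+1$ small trees with distinct ratios. Start with a single edge, which has ratio $1/2$. Given a tree with ratio $r\in(0,1)$, add a new root adjacent to the old root and to $j\in\{0,1\}$ new leaves. The new ratio is $2^{-j}/(1+r)$. It lies in $(1/2,1)$ for $j=0$ and in $(1/4,1/2)$ for $j=1$, so it determines both $j$ and $r$. After $s=\lceil\log_2(K+1)\rceil$ rounds we have $2^s$ trees with distinct ratios and at most $2s+2$ vertices each.

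Each graph $H_{\mathcal T}$ still has $m^{1/2+o(1)}$ vertices. Counting the scenarios of the corresponding POT instances gives the values of $\pi$ at $K+1$ distinct rational points. All numbers have polynomial bit length, so we can interpolate $\pi$ in polynomial time. The lower bound follows from Lemma~\ref{lem:sh}(1), as in Theorem~\ref{thm:main}.
\end{proof}

By Theorem~\ref{thm:trivial}, the same lower bound holds for counting solutions of effective width $k$, in the sense of~\cite{EL22}, for every $k\geq2$.

\section{Concluding Remarks}\label{sec:discussion}

Under SH, two seemingly small changes to \textsc{partially ordered time} raise the exponent of its running time from $\Ordo(n\log n)$ to nearly $n^2$: asking for uniform effective width three, and asking for the number of solutions. The loss of $\varepsilon$ in our bounds appears to be necessary. Both problems reduce to 3-CNF formulas with $\Ordo(n^2)$ variables, so the decision and counting algorithms announced in~\cite{Cla26,Ope26} would solve them in $2^{o(n^2)}$ time.

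\subsection*{Width two.}
By Theorem~\ref{thm:upper}, if POT of uniform effective width two is in $\E$, then so is POT. We do not know whether the converse holds, or whether either problem is in $\E$. Can the decomposition tree in Lemma~\ref{lem:encode} be found at a cost of only $2^{\Ordo(n)}$?

\subsection*{Other parameters.}
Height gives a problem in $\XE$ by Lemma~\ref{lem:height}. Ordinary width and dimension cannot behave as in Theorem~\ref{thm:main}. An order of dimension at most $k$, and in particular one of width at most $k$, is an intersection of $k$ total orders, so these orders can be enumerated in $2^{\Ordo(kn\log n)}$ time. Our results leave open whether these two parameters, both suggested in~\cite{EL22}, give problems in $\XE$.

\subsection*{Counting in other calculi.}
Theorem~\ref{thm:count} carries over to the region connection calculus RCC-5 by reading $<$ as `proper part' and $\inc$ as `partial overlap'. Indeed, `proper part' is transitive, and every partial order is realised by the sets $\{\ast\}\cup\{y\mid y\leq x\}$, where $\ast$ is a new point. In contrast, the scenarios of \textsc{Allen's interval algebra} can be enumerated in $2^{\Ordo(n\log n)}$ time. Which calculi with $2^{\Theta(n^2)}$ scenarios admit counting in $2^{\Ordo(n^{2-\varepsilon})}$ time?

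\end{document}
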